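# Few-Stage Group Testing on Networks: The Value of a Fourth Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When infections are sparse and independent, two stages of pooled tests identify every infected person with an order-optimal expected number of tests. We ask how many stages are needed when the disease spreads over a network. We work with zero error in the model of Ahn, Chen, and Özgür, in which random seeds infect their neighbors in a graph. Let $H$ be the entropy of the infected set and $\mu$ its expected size. No algorithm uses fewer than $(H+\mu)/2$ tests on average. We compare the optimal cost in $r$ stages with $H+\mu+\log^6 n$, in the worst case over all known $n$-vertex graphs and all parameters. The ratio is $n^{1/2-o(1)}$ for two stages, $(\log n)^{1/2+o(1)}$ for three, and only $O(\log\log n)$ for four. When the seeds are sparse, eight stages make the ratio constant. The upper bounds require no community structure, no degree bound, and no concentration of the outbreak size.

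## I. Introduction

Dorfman's original scheme [2] takes two trips to the laboratory: one to test pools, and one to retest the members of the positive pools. Each additional trip delays the diagnosis, so the number of *stages* matters alongside the number of tests. For independent infections there is little conflict between the two. In the usual sparse regimes, two stages already come within a constant factor of the entropy bound, with zero error [3], [4].

Ahn, Chen, and Özgür [1] introduced a model of correlated infections in which independent seeds transmit the disease along the edges of a graph. For community-structured graphs, they showed that knowing the structure can reduce the order of the number of tests. Their algorithm has two phases, but each phase is a long sequence of binary searches. This suggests a question that does not seem to have been asked: **how many stages does it take to obtain the full benefit of the network?**

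We answer this question for arbitrary graphs, up to factors polynomial in $\log\log n$. Three stages can lose a factor of about $\sqrt{\log n}$, and need never lose more (Theorems 1 and 2). A fourth stage reduces the loss to $O(\log\log n)$ on every graph (Theorem 3). For sparse seeds, eight stages are order-optimal (Theorem 4). The upper bounds carry an additive polylogarithmic term.

*Related Works:* Nikpey, Sarkar, and Saeedi Bidokhti [5] use $O(H+\mu)$ tests for any prior whose number of infections is concentrated, but choose the tests one at a time. Gonen, Langberg, and Sprintson [6] and De Bonis [7] assume that the infected set belongs to a known family. Their few-stage bounds exceed the counting bound by a power of the largest set size. Non-adaptive and two-stage designs for communities appear in [8], [9]. Li, Chai, and Zhang [10] treat general graphs non-adaptively with small error, with a guarantee of the same order as for unstructured infections. We know of no earlier result that approaches the entropy bound on every graph in boundedly many stages, or that rules this out for three stages.

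We borrow four tools: weighted Bloom filters [11], one-stage estimation of the number of infections [12], the progressive mixture rule [13], [14], and the container method of Kleitman and Winston [15]. We prove the versions we need.

*Notation:* The population is $V$, with $|V|=n$ sufficiently large. The infected set is $X\subseteq V$, with entropy $H$ and $\mu=\mathbb E|X|$. Logarithms are binary and implied constants are absolute. We write
$$\ell=\lceil\log n\rceil,\qquad \nu=\mu+\ell^6,\qquad B=H+\nu .$$
We ignore rounding of budgets and sample sizes, which affects only constants.

*Paper Organization:* Section II collects preliminaries, Section III describes the model, and Section IV gives the algorithms. Section V treats three stages, Section VI treats four or more, and Section VII concludes. The Appendix contains the deferred proofs.

## II. Background and Preliminary Results

### A. Multi-Stage Group Testing

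A *pool* is a subset of $V$, and it tests positive if it meets $X$. An $r$-stage algorithm tests $r$ batches of pools, each chosen using the outcomes of earlier batches. Algorithms may be randomized, but must have *zero error*: they output $X$ for every $X\subseteq V$ and every outcome of their coins. As in [1], the cost is the expectation of the number of tests $T$. Let $T_r$ be the optimal cost in $r$ stages.

### B. Information-Theoretic Lower Bounds

An individual is *cleared* once it has appeared in a negative pool. The following observation is standard (cf. [3], [4]).

**Lemma 1.** *On every run, $T$ is at least the number of individuals not cleared before the last stage.*

*Proof.* Fix the coins, and let $W\supseteq X$ be the set of these individuals. Inputs $W$ and $X$ give the same outcomes before the last stage, so they lead to the same pools. For each $v\in W$, one of these pools must meet $W$ in exactly $\{v\}$. Otherwise $W\setminus\{v\}$ and $W$ would produce the same run. ∎

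In particular $T\ge|X|$. Together with the source coding bound [1, Sec. II], this gives, for every $r$,
$$T_r\ge\max\{H,\mu\}.\tag{1}$$

### C. Concentration

Let $Y$ be a sum of independent $[0,b]$-valued variables. By the Chernoff bounds, with probability at least $1-2n^{-3}$,
$$Y\le 6\,\mathbb EY+3b\ell\qquad\text{and}\qquad \mathbb EY\le 2Y+24b\ell.\tag{2}$$

An event is *very likely* if it has probability $1-O(1/n)$. If a stage of one of our algorithms calls for more than $n$ tests, we test everyone individually instead and stop. Runs outside a very likely event therefore add only $O(1)$ to the cost, and we disregard them.

## III. Infection Model

### A. Seeds on a General Graph

We use the model of [1, Sec. III-C]. The tester knows an undirected graph $G$ on $V$ and parameters $p,q\in(0,1)$.

1. Each vertex joins the seed set $S$ independently with probability $p$.
2. Each seed transmits to each of its neighbors independently with probability $q$.

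The set $X$ consists of the seeds and all recipients of transmissions. Every subset of $V$ has positive probability, so zero error is the exact recovery criterion of [1].

Let $N(v)$ be the neighborhood of $v$. For $K\subseteq V$, put $\lambda_v(K)=1$ if $v\in K$, and $\lambda_v(K)=1-(1-q)^{|N(v)\cap K|}$ otherwise. Given $S$, the vertices are infected independently with probabilities $\lambda_v(S)$.

### B. Hubs and Ordinary Vertices

Set $D=\ell^4$ and $\Delta=D/q$. A vertex is a *hub* if its degree is at least $\Delta$, and is *ordinary* otherwise. Let $A$ be the set of ordinary vertices, $\deg_A(u)=|N(u)\cap A|$, and $\mu_A=\mathbb E|X\cap A|$. The next lemma, proved in Appendix A, identifies what can be afforded within $O(H+\mu)$ tests.

**Lemma 2.** *Suppose $pD\le1$. Then*

1. $np\log\frac1p+\mathbb E\sum_{v\in X}\log\frac1{\lambda_v(S)}\le H+\mu$,
2. $\mathbb E|S\setminus A|\le2\mu/D$,
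3. $\mu_A\log\frac1{q+pD}\le H+\mu$.

Define
$$\bar p=\max\{p,1/n\},\qquad \alpha=\max\{\bar p,\Delta^{-6}\},\qquad s=6np+3\ell,\qquad m=15\nu/D.$$
We have $\log(1/\alpha)\le6\log(D/\max\{p,q\})$ and $q+pD\le2D\max\{p,q\}$. Hence, for $pD\le1$,
$$s\log(2/\bar p)=O(B),\qquad \mu_A\log(2/\alpha)=O(H+\mu\log\ell).\tag{3}$$

For a seed $u$, let $\tau_u$ be the number of ordinary vertices to which it transmits. By (2), the following are very likely when $pD\le1$, and we assume them in the upper bounds:

- There are at most $s$ seeds, of which at most $m$ are hubs.
- Each ordinary seed and its recipients together number at most $7D$.
- Every seed $u$ satisfies $q\deg_A(u)\le2\tau_u+24\ell$.

## IV. Algorithms

### A. Filters, Samples, and Size Estimates

An *item* is a set of individuals whose specimens are mixed. Consider disjoint items with weights $w_i\in(0,1]$. A *filter with budget $t$* tests $2t$ pools, placing item $i$ in $\lceil\log(1/w_i)\rceil$ of them, chosen uniformly and independently. An item *survives* if it lies in no negative pool. The filter is *valid* if $\sum_{i\text{ infected}}\log(2/w_i)\le t$.

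**Lemma 3.** *Infected items always survive. In a valid filter, a healthy item $i$ survives with probability at most $w_i$.*

*Proof.* Condition on the placement of the infected items. In a valid filter, at most half of the pools are positive. ∎

A *sample of rate $\theta$* consists of $\theta n$ independent uniform draws from $V$. To *read it with capacity* $M\ge\ell$, filter the drawn individuals with weight $n^{-2}$ and budget $9M(2\ell+1)$. This takes $O(M\ell)$ tests. If $\theta|X|\le M$, then very likely at most $9M$ draws are infected and exactly these survive.

To *estimate* $|X|$, test $O(\ell)$ random pools of density $2^{-j}$ for each $0\le j\le\ell+2$. Report the least $2^j$ at which at least half of the pools are negative. A pool is negative with probability at most $1/e$ if $2^j\le|X|$, and at least $3/4$ if $2^j\ge4|X|$. By Hoeffding's inequality, the estimate very likely lies between $|X|$ and $8|X|+1$. The same procedure estimates $|X\cap A|$.

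These tools settle the case $pD>1$. Estimate $|X|$, filter $V$ with weight $p$, and test the survivors individually. This takes three stages and $O(\mu\log\ell+\ell^2)$ tests on average. *In the upper bounds below we therefore assume $pD\le1$.*

### B. Finishing Procedure

The *loss* of a weight vector $w\in[1/n,1]^V$ is
$$L(w)=\sum_{v\in V}w_v+\sum_{v\in X}\log\frac2{w_v}.$$
Given $w$ and $t\ge L(w)$, we can filter $V$ with budget $t$ and then test the survivors individually, using at most $3t$ tests on average. These two stages recover $X$ whatever $w$ and $t$ are. Good weights can be learned from a sample, as proved in Appendix B.

**Lemma 4.** *Fix $X$ and a finite family $\mathcal W$ of weight vectors. From the statuses in a sample of rate $\theta$, one can compute a weight vector $\bar w$ and a number $t$ such that very likely $L(\bar w)\le t$, and*
$$\mathbb Et=O\Big(\min_{w\in\mathcal W}L(w)+\frac{\log|\mathcal W|+\ell^2}{\theta}\Big).$$

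To *finish with $\mathcal W$* means to run the two stages above with this $\bar w$ and $t$. All our remaining algorithms end in this way, so they have zero error.

### C. Four-Stage Algorithm

The *star* of an ordinary seed consists of that seed and its ordinary recipients. We want to pay $\log(1/p)$ tests per star, rather than per infected person. The first stage groups vertices into cells so that stars tend to lie in single cells, even though their locations are still unknown.

Measure distances in $G[A]$, and fix an ordering of $A$. Given $W\subseteq A$, assign each ordinary vertex to the first element of $W$ within distance two of it. Vertices assigned to the same element form a *cell around $W$*. An unassigned vertex is *loose* and forms a cell by itself. Each cell has at most $2\Delta^2$ vertices.

Put $M=\nu/\ell^2$ and $a=(\mu_A+\ell^2)/\log\ell$, and let $C$ be a large constant.

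> **Four-Stage Algorithm**
>
> **Stage 1.**
>
> (a) Estimate $|X|$ and add $\nu$ to obtain $d$. Estimate $|X\cap A|$ to obtain $d_A$.
>
> (b) Read a sample with capacity $M$ at each rate $1,\frac12,\dots,2^{-\ell}$.
>
> (c) For each *level* $i\ge0$ with $2^i\le D$, let $A_i$ contain each ordinary vertex independently with probability $2^{-i}$. Filter $A_i$ with weight $\alpha$ and budget $9a\log(2/\alpha)$.
>
> **Forming the cells.** Take the sample with the largest rate $\theta\le M/d$. *Flag* a hub $u$ if at least $\theta q\deg_A(u)/12$ draws are infected ordinary neighbors of $u$. Let $\Gamma$ be the set of ordinary neighbors of flagged hubs.
>
> Let $i\ge0$ be least with $2^ia\ge d_A$. Let $W$ be the set of survivors at level $i$, or $W=\emptyset$ if $2^i>D$. Form the cells around $W$, and delete $\Gamma$ from them.
>
> **Stage 2.**
>
> (a) Filter the cells with weight $\bar p$ and budget $C(s2^i+d/\ell)\log(2/\bar p)$.
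>
> (b) Filter the individuals of $A$ with weight $\alpha$ and budget $d_A\log(2/\alpha)$.
>
> (c) Read a fresh sample of rate $1/\ell$ with capacity $d/\ell$.
>
> Let $\Lambda$ consist of the survivors of 2(b) that lie in $\Gamma$ or in a surviving cell.
>
> **Stages 3 and 4.** Using the sample from 2(c), finish with the family consisting of the constant vector $1/n$ and, for every set $K$ of at most $m$ hubs, the vector
> $$w^K_v=\min\Big\{1,\ \frac1n+\lambda_v(K)+\mathbf 1_{v\in\Lambda}+\frac{|N(v)\cap\Lambda|}{\Delta}\Big\}.\tag{4}$$

If $\alpha=\bar p$, cells are unnecessary. We then omit 1(b), 1(c), and 2(a), and let $\Lambda$ contain all survivors of 2(b). In either case $X\cap A\subseteq\Lambda\subseteq A$. Note also that $d\ge\max\{|X|,\nu\}$ and $\mathbb Ed=O(\nu)$.

Several rates and levels are needed because one rare hub seed can make $|X|$ much larger than $\mu$, and Stage 1 must be designed before this is known.

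## V. Bounds for Three Stages

### A. Lower Bound

**Theorem 1 (Three-Stage Lower Bound).** *There are $n$-vertex graphs, with $q=1/2$ and $p=\Theta(n^{-3/10})$, on which every three-stage algorithm uses*
$$T=\Omega\Big(B\,\frac{\sqrt{\log n}}{(\log\log n)^3}\Big)$$
*tests with probability $1-o(1)$.*

The graph has many small outbreaks, which larger outbreaks hide from the first stage. We show that the second stage cannot clear enough individuals without already knowing much about the small ones.

Let $\kappa=2^h$ be the largest power of two with $2\kappa^{10}\le n$, and put
$$k=\lceil\sqrt h\rceil,\qquad p=\kappa^{-3},\qquad \sigma=\kappa^7,\qquad t=\frac{\sigma kh}{(\log h)^3},\qquad J=\lceil4+4h/k\rceil.$$
The graph has three kinds of vertices, together with isolated vertices that bring the total to $n$.

- The *points* form the affine plane $Z$ over the field of order $\kappa^4$, so $|Z|=\kappa^8$.
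- The *lines* are all lines of this plane in $h\kappa^2$ fixed directions. Each is adjacent to its points.
- There are $\kappa^{10}$ *sources*, each adjacent to $k$ points.

**Lemma 5.** *The neighborhoods of the sources can be chosen so that:*

1. *each point is adjacent to at most $2k\kappa^2$ sources;*
2. *any $x\le\kappa^4$ sources have at least $kx/2$ neighbors in total;*
3. *for every $R\subseteq Z$ with $|R|\le2^{-J}|Z|$, at most $2\kappa^9$ sources have $k/4$ or more neighbors in $R$.*

The main step is the following deterministic statement. Both lemmas are proved in the Appendix (parts C and D).

**Lemma 6.** *For every list of at most $t$ pools, there is a family of $2^{o(\sigma h)}$ sets of sources, called containers, each of size at most $\kappa^{9.5}$, with the following property. Suppose that under an infected set $X$ the pools leave at most $t$ points uncleared. Then any set of at most $\sigma$ sources, each having at least $k/4$ neighbors in $X$, lies in one container.*

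*Proof of Theorem 1.* The graph has $(k+h)\kappa^{10}$ edges, so the seeds have expected total degree $O(\sigma h)$. Each possible transmission is one fair bit, and $H(S)=O(\sigma h)$. Thus $B=O(\sigma h)$. It suffices to show that $\mathbb P(T\le t)=o(1)$, uniformly over deterministic algorithms with at most $t$ pools in the first stage.

Let $X_1$ consist of the sources that are seeds, together with their recipients. Let $X_0$ consist of all other seeds and their recipients. These sets are independent, and $X=X_0\cup X_1$. Call a pool *exposed* if it misses $X_0$ and meets $X_1$.

Consider a fixed pool containing $x$ sources and $y$ points. It meets $X_1$ with probability at most $px+pk\kappa^2y$. Its sources have at least $k\min\{x,\kappa^4\}/2$ neighboring points. Two points share at most one line, so its points lie on at least $h\kappa^2\min\{y,\kappa^2\}/2$ lines. Each of these neighbors independently is a seed and transmits into the pool with probability at least $p/2$.

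If $x>\kappa^4$ or $y>\kappa^2$, the pool is therefore exposed with probability at most $e^{-\kappa/4}$. Otherwise this probability is at most
$$(px+pk\kappa^2y)\exp\Big(-\frac{pkx+ph\kappa^2y}{4}\Big)\le\frac4k+\frac{4k}h=O(1/k).$$
By Markov's inequality, with probability $1-o(1)$ the first stage has at most $\sigma h/(\log h)^2$ exposed pools.

Given $X_0$, the set of exposed pools determines the first-stage outcomes, and hence the second-stage pools. So, on this event, the pools of the first two stages form one of $2^{O(\sigma h/\log h)}$ lists determined by $X_0$. Apply Lemma 6 to each such list that has at most $t$ pools. This gives $2^{o(\sigma h)}$ containers in all, and they are independent of which sources are seeds.

With probability $1-o(1)$, at least $\sigma/2$ sources are seeds that transmit to at least $k/4$ points. If also $T\le t$, Lemmas 1 and 6 put $\sigma/2$ of these seeds in one container. A fixed container holds that many seeds with probability at most
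$$\Big(\frac{2e\kappa^{9.5}p}{\sigma}\Big)^{\sigma/2}=2^{-\sigma h/4+O(\sigma)}.$$
A union bound over the containers completes the proof. ∎

### B. Algorithm Analysis

**Theorem 2 (Three-Stage Upper Bound).** *For every $G,p,q$, we have $T_3=O(B\sqrt{\log n\log\log n})$.*

*Proof.* Put $M'=B/\sqrt{\ell\log\ell}\ge\nu/\ell$. In the first stage, perform Steps 1(a) and 1(b). Also read a sample with capacity $M'$ at each dyadic rate in $[\ell^{-6}/2,1]$. This costs $O(\nu+M'\ell\log\ell)$, which is within the claimed bound. We then finish with vectors $\min\{1,1/n+\lambda_v(K)\}$, choosing the sample and the range of $K$ according to $d$.

Suppose $d\le\nu\ell^5$. Use the capacity-$M'$ sample with the largest rate $\theta\le\min\{1,M'/d\}$, and allow all $K\subseteq V$ with $|K|\le s$. By (3), $\log|\mathcal W|\le s\log(en/s)=O(B)$. The choice $K=S$ has expected loss $O(B)$ by Lemma 2. Since $1/\theta=O(1+d/M')$, Lemma 4 bounds the contribution of this case by $O(B+B\nu/M')=O(B\sqrt{\ell\log\ell})$.

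Suppose $d>\nu\ell^5$. Use the capacity-$M$ sample with the largest rate $\theta\le M/d$, and allow all sets of at most $m$ hubs. The second term in Lemma 4 is $O(m\ell d/M)=O(d)$. Take $K=S\setminus A$. The ordinary seeds and their recipients contribute at most $7Ds(\ell+1)=O(d)$ to the second sum in the loss. The function $\phi(x)=x\log(4/x)$ increases on $[0,1]$, so the rest of the loss has expectation at most
$$1+\mathbb E\sum_v\phi(\lambda_v(S\setminus A))\le1+\mathbb E\sum_v\phi(\lambda_v(S))=O(B).$$
This case therefore contributes $O(B)$. ∎

## VI. Bounds for Four or More Stages

### A. Analysis of the Four-Stage Algorithm

We first bound the number of infected cells.

**Lemma 7.** *Suppose $\alpha>\bar p$. There are variables $Y_i\ge0$, with $\mathbb EY_i\le12\mu/D$ and with $Y_i=0$ for $2^i>D$, such that the following is very likely. We have $|\Gamma|=O(d\Delta^2)$. Moreover, for every $i$ such that the level-$i$ filter is valid or $2^i>D$, the number of infected cells at that level is at most*
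$$O(s2^i+d/\ell)+Y_i.$$

*Proof.* We treat hubs first. The chosen sample has rate $\theta>M/(2d)$ and at most $9M$ infected draws. Each ordinary vertex has fewer than $\Delta$ neighbors, so double counting gives
$$|\Gamma|\le\sum_{u\text{ flagged}}\deg_A(u)\le\frac{12}{\theta q}\cdot9M\Delta=O(d\Delta^2).$$
If a hub seed $u$ has $\theta\tau_u\ge48\ell$, then by (2) at least $\theta\tau_u/4\ge\theta q\deg_A(u)/12$ draws are ordinary recipients of $u$. So $u$ is flagged. The unflagged hubs therefore infect at most $48m\ell/\theta=O(d/\ell)$ ordinary vertices. Every other infected vertex of $A\setminus\Gamma$ belongs to a star.

If $2^i>D$, the stars have at most $7Ds\le7s2^i$ members in total, and we are done. Otherwise, call the star of $u$ *crowded* if some ordinary vertex within distance three of $u$

- is a seed other than $u$, or
- receives a transmission from a seed other than $u$, or
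- is a healthy survivor at level $i$.

Let $Y_i$ be the total size of the crowded stars if the level-$i$ filter is valid, and zero otherwise. There are at most $2\Delta^3$ vertices to consider, a star has at most $2\Delta$ members, and $p\le\alpha=\Delta^{-6}$. Hence
$$\mathbb EY_i\le np\cdot2\Delta\cdot2\Delta^3(p+pD+\alpha)\le12\mu/D.$$

For every member of an uncrowded star, the survivors within distance two are exactly the members of that star in $A_i$. Thus an uncrowded star that meets $A_i$ lies in a single cell, and one that misses $A_i$ consists of loose vertices.

It remains to count these loose vertices. Condition on all seeds and transmissions. The stars to which neither of the first two conditions applies are disjoint, so they miss $A_i$ independently. A star of size $x\le7D$ contributes $x(1-2^{-i})^x\le2^i$ vertices in expectation. By (2), the total is very likely at most $6s2^i+21D\ell$. Finally, $D\ell\le d/\ell$. ∎

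**Theorem 3 (Four-Stage Bound).** *For every $G,p,q$, we have $T_4=O(B\log\log n)$.*

*Proof.* Steps 1(a), 1(b), and 2(c) cost $O(\nu)$ in expectation. There are $O(\log\ell)$ levels, so Steps 1(c) and 2(b) cost $O((\mu_A+\ell^2)\log(2/\alpha))$. The chosen level satisfies $\mathbb E2^i\le1+2\,\mathbb Ed_A/a=O(\log\ell)$, so Step 2(a) costs $O(s\log(2/\bar p)\log\ell+\nu)$. By (3), the first two stages cost $O(B\log\ell)$.

If $2^i\le D$, the filter at the chosen level is very likely valid, since (2) gives $|X\cap A_i|\le6a+3\ell\le9a$. Let $\mathcal E$ be the event that $Y_i>d/\ell$ at the chosen level. Outside $\mathcal E$, both filters of Stage 2 are valid by Lemma 7.

A healthy member of $\Lambda$ either lies in a healthy cell that survives 2(a), or lies in $\Gamma$ or an infected cell and survives 2(b). Given the outbreak and Stage 1, the expected size of $\Lambda$ outside $\mathcal E$ is thus at most
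$$|X|+n\bar p+\alpha\big(|\Gamma|+2\Delta^2|X|\big)=O(d).$$
When $\alpha=\bar p$, the same bound is immediate, with $\mathcal E=\emptyset$.

Now take $K=S\setminus A$. Since $S\cap A\subseteq\Lambda$,
$$\lambda_v(S)\le\lambda_v(K)+\mathbf 1_{v\in\Lambda}+q|N(v)\cap\Lambda|,$$
and so $w^K_v\ge\lambda_v(S)/D$. Since the members of $\Lambda$ are ordinary,
$$L(w^K)\le1+\sum_v\lambda_v(S)+2|\Lambda|+\sum_{v\in X}\log\frac{2D}{\lambda_v(S)}.$$
By Lemma 2, the contribution of this loss outside $\mathcal E$ has expectation $O(B\log\ell)$.

On $\mathcal E$, the constant vector has loss $O(d\ell)=O(\ell^2\sum_jY_j)$, which has expectation $O(\mu)$. Finally, the sample in 2(c) is drawn independently of the family, and the second term in Lemma 4 is $O(m\ell^2+\ell^3)=O(\nu)$. The last two stages therefore also cost $O(B\log\ell)$. ∎

### B. Order-Optimality in Eight Stages

The hypothesis of the next theorem covers $p\le n^{-c}$ for every fixed $c>0$.

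**Theorem 4 (Eight-Stage Bound).** *If $\log(1/p)\ge(\log\ell)^2$, then $T_8=O(B)$ for every $G$ and $q$.*

*Proof.* The hypothesis and Lemma 2 give $s(\log\ell)^2=O(B)$. We first use four stages and $O(B)$ tests to find a set $\Lambda$ with $X\cap A\subseteq\Lambda\subseteq A$ and conditional expected size $O(dD^4)$. The size bound will hold outside an event $\mathcal E=\{Y>d/\ell\}$, where $\mathbb EY=O(\mu/D)$. Stage 1 performs Steps 1(a) and 1(b), which give $d$, $d_A$, and $\Gamma$.

Suppose $q\le1/D$. Then $\Delta\le q^{-2}$ and $q+pD\le2\sqrt{\max\{p,q\}}$, so Lemma 2 gives $\mu_A\log(2/\alpha)=O(B)$. Run the level-$0$ filter with budget $d_A\log(2/\alpha)$, and then Steps 2(a) and 2(b) with $i=0$. As before, omit the cells if $\alpha=\bar p$. The proof of Theorem 3 shows that $\Lambda$ is as required.

Suppose $q>1/D$. Then $\Delta\le D^2$, $\alpha=\Delta^{-6}>\bar p$, and $\log(2/\alpha)=O(\log\ell)$. We proceed as follows.

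- Stage 2 runs a single level $i$ with $2^i=\Theta(\log\ell)$. A budget of $O(d)$ is very likely valid.
- Stage 3 filters the loose vertices outside $\Gamma$ with weight $\alpha$. By Lemma 7, a budget of $O((s\log\ell+d/\ell)\log\ell)$ is valid unless $Y_i>d/\ell$. We regroup these vertices into cells around the new survivors.
- Stage 4 filters all resulting cells with weight $\bar p$ and budget $O((s+d/\ell)\log(2/\bar p))$. Let $\Lambda$ be the union of $\Gamma$ and the surviving cells.

Define $Y'$ as we defined $Y_i$, using the filter of Stage 3, and put $Y=Y_i+Y'$. If a star is uncrowded for both filters, its part outside $\Gamma$ now lies in one cell. This is an old cell if the star met $A_i$, and a new one otherwise. Outside $\mathcal E$ there are thus at most $s+O(d/\ell)$ infected cells. Stage 4 is then valid, and $\Lambda$ has expected size $O(d\Delta^2)=O(dD^4)$.

In both cases, also read a sample of rate $1/\ell$ in Stage 4. Apply Lemma 4 as in Theorem 3, after dividing the two terms of (4) that involve $\Lambda$ by $D^4$. Now $w^{S\setminus A}_v\ge\lambda_v(S)/D^5$, and the same calculation gives $\bar w$ and $t\ge L(\bar w)$ with $\mathbb Et=O(B\log\ell)$.

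Stages 5 and 6 determine the statuses in a fresh sample of rate $1/\log\ell$. They filter it with weights $\bar w$ and budget $6t/\log\ell+6\ell^2$, which is very likely valid by (2), and then test the survivors. The expected cost is $O(B)$.

Stages 7 and 8 use this sample to finish with the vectors $\min\{1,1/n+\lambda_v(K)\}$, where $K$ consists of at most $m$ hubs and at most $s$ members of $\Lambda$. The choice $K=S$ is allowed and has expected loss $O(B)$. Moreover,
$$\log|\mathcal W|=O\big(m\ell+s\log(2+|\Lambda|/s)\big).$$
Since $\mathbb P(\mathcal E)=O(\ell^{-3})$, Jensen's inequality bounds the expectation of the second term in Lemma 4 by
$$O\big(\nu+s\log\ell\,[\log\ell+\log(2+\nu/s)]\big)=O\big(\nu+s(\log\ell)^2+s\log^2(2+\nu/s)\big)=O(B).\qquad∎$$

### C. Discussion

**Corollary 1.** *The supremum of $T_r/B$ over all $n$-vertex graphs and all $p,q$ is as follows.*

| Stages $r$ | Worst-case ratio |
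|---|---|
| $1$ | $n^{1-o(1)}$ |
| $2$ | $n^{1/2-o(1)}$ |
| $3$ | $(\log n)^{1/2+o(1)}$ |
| $4$ or more | $O(\log\log n)$ |

The last two rows are Theorems 1–3, and the first two are proved in Appendix E. The two-stage loss comes from rare large outbreaks, whereas the three-stage loss occurs on typical ones. By (1), whenever $H+\mu\ge\ell^6$, the upper bounds also hold relative to the best fully adaptive algorithm.

One might expect that hiding outbreaks behind successively larger ones would force ever more stages. Two features of the model prevent this. First, edges are undirected and seeds are uniform, so a vertex that could cause a large outbreak is itself likely to be infected. Hub seeds are therefore few compared with $\mu$, and one sample suffices to predict their effect. Second, ordinary vertices have so few neighbors that an affordable filter separates their stars, whatever the sizes of those stars.

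## VII. Conclusion

On a general network, the fourth stage of testing can save a factor of nearly $\sqrt{\log n}$. Once $H+\mu\ge\ell^6$, all later stages together save at most a factor of $O(\log\log n)$.

We do not know whether that last factor is necessary. For sparse seeds, the least number of stages that achieves $O(B)$ on every graph lies between four and eight. Our lower bounds rely on zero error, and our finishing procedure averages over a large family, so we make no claim about running time. Finally, we assume a known graph with one transmission probability. This includes the disjoint cliques model of [1], but not its general block model when only the communities are known. Whether a bounded number of stages suffices for arbitrary edge probabilities, or for several generations of spread, remains open.

## Appendix

### A. Proof of Lemma 2

Since $S\subseteq X$, we have $H(S\mid X)\le\mu$, and so $H(S)+H(X\mid S)\le H+\mu$. Also $H(S)\ge np\log(1/p)$, and conditional independence gives $H(X\mid S)\ge\mathbb E\sum_{v\in X}\log(1/\lambda_v(S))$. This proves part 1.

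A hub is infected with probability at least $1-e^{-pD}\ge pD/2$. There are thus at most $2\mu/(pD)$ hubs, which proves part 2.

For part 3, fix $v\in A$. Condition on $v\in X\setminus S$ and on the first neighbor, in a fixed order, that transmits to $v$. Earlier neighbors are conditioned not to transmit to $v$, and later ones are unconditioned. Each of them is therefore a seed with probability at most $p$. The conditional mean of $\lambda_v(S)$ is at most $q(1+p\deg v)\le q+pD$. By Jensen's inequality,
$$\mathbb E\Big[\mathbf 1_{v\in X\setminus S}\log\frac1{\lambda_v(S)}\Big]\ge\mathbb P(v\in X\setminus S)\log\frac1{q+pD}.$$
Add the inequality $p\log\frac1p\ge\mathbb P(v\in S)\log\frac1{q+pD}$, sum over $A$, and apply part 1. ∎

### B. Proof of Lemma 4

Regard $w$ as predicting that $v$ is infected with probability $w_v/2$. Its logarithmic loss $f_v(w)$ is $\log(2/w_v)$ for $v\in X$, and $-\log(1-w_v/2)\in[w_v/2,w_v]$ otherwise. The function $F=\sum_vf_v$ is convex and satisfies $F\le L\le2F$.

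Let $v_1,\dots,v_{2g}$ be the draws, where $g=\theta n/2$. Put a uniform prior on $\mathcal W$, and let $w^{(j)}$ be the posterior mean after the first $j-1$ draws and their statuses. The predictive probabilities telescope, so for every $w\in\mathcal W$,
$$\sum_{j\le g}f_{v_j}(w^{(j)})=-\log\Big(\frac1{|\mathcal W|}\sum_{w'\in\mathcal W}2^{-\sum_{j\le g}f_{v_j}(w')}\Big)\le\sum_{j\le g}f_{v_j}(w)+\log|\mathcal W|.$$
The draw $v_j$ is independent of $w^{(j)}$. Taking expectations and using convexity, the average $\bar w=g^{-1}\sum_{j\le g}w^{(j)}$ satisfies
$$\mathbb EF(\bar w)\le F(w)+(n/g)\log|\mathcal W|.$$

Put $Y=\sum_{j>g}f_{v_j}(\bar w)$. Given $\bar w$, its terms are independent and lie in $[0,2\ell]$, and its mean is $gF(\bar w)/n$. By (2), the number $t=(2n/g)(2Y+48\ell^2)$ is very likely at least $2F(\bar w)\ge L(\bar w)$. Finally, $\mathbb Et=4\,\mathbb EF(\bar w)+O(\ell^2/\theta)$. ∎

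### C. Proof of Lemma 5

Give each source an independent uniform $k$-subset of $Z$. Each point has $k\kappa^2$ neighboring sources in expectation, so part 1 holds with probability $1-o(1)$ by Chernoff and union bounds.

For part 2, reveal the $kx$ neighbors of $x\le\kappa^4$ sources one at a time. Each repeats an earlier point with probability at most $2k\kappa^{-4}$, and failure requires at least $kx/2$ repeats. The total failure probability is at most
$$\sum_{x\ge1}\big[\kappa^{10}\,2^k\,(2k\kappa^{-4})^{k/2}\big]^x=o(1).$$

For part 3, fix $R$. A source has at least $k/4$ neighbors in $R$ with probability at most $2^k2^{-Jk/4}\le1/\kappa$. More than $2\kappa^9$ sources do so with probability at most $e^{-\kappa^9/3}$. There are only $2^{\kappa^8}$ choices of $R$. ∎

### D. Proof of Lemma 6

Put $\gamma=(\log h)^{3/2}/(\sigma k)$. Given $X$, start with $R=Z$ and repeat the following round. Stop as soon as $|R|\le2^{-J}|Z|$, even in the middle of a round.

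1. While some negative pool contains more than $\gamma|R|$ points of $R$, take the first such pool and delete its points from $R$. Record the pool and the number of the round.
2. Call a pool *light* if it now contains at most $\gamma|R|$ points of $R$. Delete simultaneously every $v\in R$ that lies in at most $2\gamma t$ light pools. For each such $v$, let $Q(v)$ be the set of light pools containing it.

In Step 2, a point of $R$ lies in at most $\gamma t$ light pools on average. At least half of $R$ is therefore deleted, so there are at most $J$ rounds. Each recorded pool multiplies $|R|$ by at most $1-\gamma$, so the record has at most $1+J/\gamma$ entries. Without any further knowledge of $X$, the record determines the final set $R$ and all the sets $Q(v)$.

Every negative pool is light during Step 2. Consequently, if $Q(v)$ contains only positive pools, then $v$ is uncleared. Also, an infected point is never deleted in Step 1. It either remains in the final $R$ or has a set $Q(v)$, all of whose pools are positive.

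Now take at most $\sigma$ sources, each with at least $k/4$ infected neighbors. For each source that has an infected neighbor outside the final $R$, choose one such neighbor. Let $Q$ be the union of $Q(v)$ over the chosen points. Then $|Q|\le2\gamma t\sigma$, and all pools in $Q$ are positive. The set
$$R'=\{v: Q(v)\text{ is defined and }Q(v)\subseteq Q\}$$
contains the chosen points and consists of uncleared points. Hence $|R'|\le t$.

Each of our sources has at least $k/4$ neighbors in $R$ or has a neighbor in $R'$. Define the container to be the set of all sources with one of these two properties. By Lemma 5, its size is at most $2\kappa^9+2k\kappa^2t\le\kappa^{9.5}$.

The container is determined by the record and $Q$. Each is a subset of size $O(\sigma h/(\log h)^{3/2})$ of a fixed set of size at most $tJ\le\sigma h^3$. As $X$ and the sources vary, at most $2^{O(\sigma h/\sqrt{\log h})}$ containers therefore arise. ∎

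### E. Proof of Corollary 1

Lemma 1 gives $T_1=n$. Since $B\ge\ell^6$ always, and $B=O(\ell^6)$ in the example below, the first row follows.

For two stages, put $x=1+\sqrt{n\mu/\ell}$. Filter $V$ with weight $1/n$ and budget $x(\ell+1)$, and then test the survivors. The filter is invalid with probability at most $\mu/x$, so
$$T_2=O(x\ell+\mu+n\mu/x)=O(\sqrt n\,B).$$

For the lower bound, take a complete bipartite graph whose smaller side has $\lceil\sqrt n\rceil$ vertices, with $p=1/n$ and $q=n^{-1/2}$. Then $\mu=O(1)$ and $H=O(\ell)$, so $B=O(\ell^6)$. With probability $\Omega(n^{-1/2})$, the smaller side contains a seed. Given this, any fixed set of at least $n/2$ individuals is entirely healthy with probability at most $e^{-\sqrt n/3}$.

Fix the algorithm's coins, and suppose that the first stage has at most $\sqrt n/4$ pools. A union bound over its outcomes shows that, with conditional probability $1-o(1)$, at least $n/2$ individuals remain uncleared. Lemma 1 then gives $\mathbb ET=\Omega(\sqrt n)$. The same bound is immediate if the first stage has more pools. ∎
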